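# Data rates over networks: A tight accuracy–communication law for distributed differentiation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many bits per second a network must exchange so that every agent tracks a derivative of the average of $N$ local signals. The graph is fixed, connected, undirected and known to the designer, and links have no delay. The mismatch between each signal and the average has its $(m+1)$-th derivative bounded by $L$. For the $\mu$-th derivative and asymptotic worst-case error $\epsilon$, the least bit rate per agent is $\kappa_q(\mathcal G)(L/\epsilon)^{1/p}$, up to a factor depending only on $m$. Here $p=m+1-\mu$, and $\kappa_q(\mathcal G)$ is the power mean of order $q=p/(p+1)$, over the agents, of the sum of the reciprocal sizes of the balls around each agent. The lower bound covers all deterministic protocols when the information carried by event times is counted. The upper bound is attained by sampling different agents at different fixed rates. In particular, accuracy independent of the network size is possible at a bounded rate on square grids and impossible on rings.

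## 1. Introduction

In distributed differentiation, agents with local time-varying signals estimate the average of those signals and its derivatives by communicating with their neighbors. The problem extends Dynamic Average Consensus (DAC), a building block of distributed estimation, control and optimization (Kia et al., 2019). Under continuous communication, high-order sliding modes solve it exactly (Aldana-López et al., 2021, 2022), and global convergence is now known at every order (Aldana-López, 2026). With finite communication some error remains. Event-triggered DAC (Kia et al., 2015) and adaptive scheduling (Kee et al., 2026) reduce the traffic spent on a given error. Aldana-López et al. (2026) analyze an event-triggered super-twisting differentiator with threshold $\delta$ and bound its steady-state derivative disagreement by a multiple of $\sqrt\delta$. They also show that, for their trigger, a vanishing threshold forces vanishing inter-event times under persistent variation. These results concern particular algorithms. They leave open what the best trade-off is, and how it depends on the network.

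Such limits are understood in related settings. For one signal they follow from metric entropy (Kolmogorov and Tikhomirov, 1959), and for one feedback loop from the data-rate theorem (Nair and Evans, 2004). Static consensus is possible with one bit per link and step (Li et al., 2011). For Gaussian sources, Su and El Gamal (2010) give cut-set bounds for averaging, and Yang et al. (2017) show that distortion accumulates along trees, with bounds that are tight at small distortion for fixed schedules. Chattopadhyay et al. (2014) study how topology affects the cost of one-shot computations. The closest lower bound is that of Wang (2024), building on Ajtai et al. (2022): deterministic approximate counting of $N$ bits in one pass needs order $\log N$ bits of memory. This corresponds to a single one-way sweep along a path with fixed-length messages. Tracking also allows interaction, several routes, variable-length messages, and a different sampling rate for each agent.

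In this work, we determine the trade-off up to constants for every connected undirected graph and every differentiation order. The answer is an explicit function of ball sizes in the graph, and this function changes with the derivative being estimated. The lower bound uses test signals that fluctuate on many spatial and temporal scales at once, and shows that the costs of these scales add up.

### 1.1 Notation

The graph $\mathcal G=(\mathcal V,\mathcal E)$ has $N\ge2$ nodes, hop distance $d$ and diameter $D$. Let $B(v,r)=\{w:d(v,w)\le r\}$. A geodesic is a shortest path. For $S\subseteq\mathcal V$, let $\partial S$ be the set of links leaving $S$, and write $u(S)=\sum_{v\in S}u(v)$ for a function $u$ on the nodes. Entropy $H$ and mutual information $I$ are in bits, and $\log=\log_2$. We write $A\lesssim B$ if $A\le CB$, where $C$ depends only on $m$ and on an absolute constant $b$ fixed in Section 4.5. The notation $A\asymp B$ means $A\lesssim B\lesssim A$.

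## 2. Distributed Differentiation with Finite Communication

Let $\mathcal G$ be connected and undirected. Agent $i$ has access to a signal $s_i(t)$ and its derivatives. The goal is to estimate $\bar s^{(\mu)}(t)$, where $\bar s=\frac1N\sum_is_i$ and $0\le\mu\le m$.

**Assumption 1.** The signals are $m+1$ times differentiable and, for known $L>0$ and $\gamma\ge0$,
$$
\Big|\Big(\frac{d}{dt}+\gamma\Big)^{m+1}(s_i-\bar s)(t)\Big|\le L\qquad\text{for all } i\in\mathcal V,\ t\ge0 .
$$

For $m=1$ this is the assumption of Aldana-López et al. (2026), with $L$ in place of their $L/\sqrt N$. It imposes no bound on the average itself.

A *protocol* is any deterministic rule of the following kind, and it may depend on $\mathcal G$ and on all parameters. An *event* is the transmission of one message over one link. Delivery is instantaneous, and one instant may contain several successive rounds of events, so that messages can be relayed. The transmissions and the output $\hat s_{i,\mu}(t)$ of agent $i$ are functions of its own signal so far and of the messages it has already received. Each bounded time interval contains finitely many events.

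The *record* $M_\ell(t)$ lists the time, round, direction and content of the events on link $\ell$ before time $t$. A protocol includes, for each link, an injective encoding of its possible records as finite binary strings, whose length is denoted by $\operatorname{len}$. Its *accuracy* and *bit rate* are the suprema, over all signals satisfying Assumption 1, of
$$
\max_i\limsup_{t\to\infty}|\hat s_{i,\mu}(t)-\bar s^{(\mu)}(t)|
\qquad\text{and}\qquad
\limsup_{t\to\infty}\frac1{Nt}\sum_{\ell\in\mathcal E}\operatorname{len}M_\ell(t).
$$
Let $R^*(\epsilon)$ be the infimum of the bit rate over protocols with accuracy at most $\epsilon$.

**Remark 2.** With a fixed schedule, $\operatorname{len}$ can simply count payload bits. With event triggering, the event times must be encoded too, since the receiver can read information from them. Any lossless compression is allowed. Section 5 treats the case where times and payloads are free.

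Put $p=m+1-\mu$ and $q=p/(p+1)\in[\frac12,1)$, and define
$$
\kappa(v)=\sum_{r=0}^{D}\frac1{|B(v,r)|},\qquad 
\Psi=\sum_{v\in\mathcal V}\kappa(v)^q,\qquad 
\kappa_q(\mathcal G)=\Big(\frac{\Psi}{N}\Big)^{1/q}.
$$
Note that $1\le\kappa(v)\le1+\ln(D+1)$, so $\Psi\ge N$. Our main result is the following.

**Theorem 3.** For each $m\ge0$ there are constants $c_m,C_m>0$ such that, for every connected undirected graph with $N\ge2$ and every $0\le\mu\le m$, under Assumption 1,
$$
c_m\,\kappa_q(\mathcal G)\Big(\frac L\epsilon\Big)^{1/p}\le R^*(\epsilon)\le C_m\,\kappa_q(\mathcal G)\Big(\frac L\epsilon\Big)^{1/p}.
$$
This holds for all $\epsilon>0$ if $\gamma=0$. If $\gamma>0$, it holds for all $\epsilon$ below a positive threshold depending on $\mathcal G,m,L,\gamma$. The upper bound is attained with a fixed schedule. The lower bound holds even if only one agent has to be accurate.

We briefly explain the formula. Carrying the signal of agent $v$ costs about $\kappa(v)$ bits per sample, since the agents in $B(v,r)$ share the $r$-th hop. Sampling that signal with period $\tau_vh$ contributes $L(\tau_vh)^p/N$ to the error. The choice $\tau_v^{p+1}=\kappa(v)$ balances these terms. It gives error $Lh^p\Psi/N$ at total rate $\Psi/h$, and eliminating $h$ gives the formula. The proof, in Section 4, relies on the description of $\Psi$ developed next.

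## 3. Multiscale Structure of the Network

The strategy is as follows. We cover the graph by balls at a sequence of scales. Lemma 5 shows that, apart from a negligible total, each ball contains a geodesic along which its nodes are evenly spread. Lemma 6 then expresses $\Psi$ in two ways, one suited to each bound in Theorem 3.

### 3.1 Nets and regular sites

Fix any agent $o$, and call $f(v)=d(o,v)$ the *height* of $v$. Let $b\ge2^7$ be a power of two, and let $k_0\ge2$ be an integer to be chosen later. For $k\ge1$ put
$$
n_k=\lceil\ln^2(k+2)\rceil,\qquad g_k=b^{n_k},\qquad r_k=g_k^5r_{k-1},\qquad r_0=1 .
$$
Thus $g_k$ grows faster than every power of $k$.

Starting from $\{o\}$, repeatedly add a geodesic from a farthest node to the current set. The new nodes form a *branch* $\Sigma$, and are numbered $1,\dots,|\Sigma|$ by their distance from that set. Branch lengths are nonincreasing. Let $k_\Sigma$ be the largest $k$ with $r_k\le|\Sigma|$, and let $X_k$ be the set of nodes whose number is a multiple of $r_k$. The sets $X_k\cup\{o\}$ are nested. Their points are at mutual distance at least $r_k$, and every node is within $2r_k$ of one of them.

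A *site* of level $k\ge1$ is a point $y\in X_k$, considered together with $k$. Its *stem* consists of the first $r_k/8$ nodes of a geodesic from $y$ to $o$. The balls $B(y,r_k/3)$ of one level are disjoint.

**Lemma 4.** Let $y$ be a site of level $k$, and let $a\in\{1,r_{k-1}\}$. Suppose $S\subseteq B(y,r_k/4)$ satisfies $|S\cap B(v,\rho)|\lesssim|S|\rho/r_k$ for all $v$ and all $\rho\ge a$. Then at least half of the nodes $v\in S$ satisfy
$$
\sum_{a\le r<r_k}\frac1{|B(v,r)|}\gtrsim\frac{r_k\ln(r_k/a)}{|B(y,r_k/3)|}.
$$
Moreover, for all $k\ge1$,
$$
\sum_{\Sigma:\,k_\Sigma\ge k}|\Sigma|\ln^3(k_\Sigma+3)\lesssim k^{-1/4}\Psi. \tag{1}
$$

*Proof.* Put $w=|B(y,r_k/3)|/r_k$. For each power of two $\rho\in[2a,r_k/16]$, double counting gives $\sum_{v\in S}|B(v,\rho)|\lesssim|S|\rho w$. Hence, for half of the nodes in $S$, the mean of $|B(v,\rho)|/\rho$ over these $\rho$ is $\lesssim w$. The arithmetic–harmonic mean inequality gives the first claim.

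Apply it to the stem with $a=1$. Since $\kappa\ge1$, $q\ge\frac12$ and $\ln r_k\ge k$,
$$
\sum_{v\in B(y,r_k/3)}\kappa(v)^q\gtrsim r_k\max\{w,(k/w)^{1/2}\}\ge r_kk^{1/3}.
$$
The branches with $k_\Sigma\ge k$ therefore have total length at most $2r_k|X_k|\lesssim k^{-1/3}\Psi$. Summing over dyadic ranges of $k_\Sigma$ gives (1). ∎

For $k\ge2$, call $x\in X_{k-1}$ *light at level $k$* if
$$
\frac{|B(x,2r_{k-1})|}{r_{k-1}}<2^{-9}\min\Big\{\frac{|B(x,32r_k)|}{r_k},\,k^3\Big\}.
$$
The *width* of a site $y$ of level $k$ is $w_y=|B(y,21r_k)|/r_k\ge1$. The site is *regular* if $k\ge k_0$, $w_y\le k^3$, and $B(y,r_k/3)$ contains at most $2^{-20}r_k/r_{k-1}$ points that are light at level $k$. A node $v$ of its stem is *dense* if
$$
|B(v,4r_{k-1})|\ge2^{-9}r_{k-1}\min\{w_y,k^3\}.
$$
For a regular site put $\alpha_y=n_k/w_y$.

**Lemma 5.**

i) If $y$ is regular, all but $5\cdot2^{-20}r_k$ nodes of its stem are dense. There is a set $S_y\subseteq B(y,r_k/4)$ with $|S_y|\gtrsim w_yr_k$ on which $\sum_{r_{k-1}\le r<r_k}|B(v,r)|^{-1}\gtrsim\alpha_y$.

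ii) The sum of $n_kr_k$ over all nonregular sites of levels $k\ge k_0$ is $\lesssim k_0^{-1/4}\Psi$.

*Proof.* Every stem node is within $2r_{k-1}$ of a point of $X_{k-1}$, and it is dense if that point is not light. Each point serves at most $5r_{k-1}$ stem nodes, which gives the first claim. Next, select $\gtrsim r_k/r_{k-1}$ dense nodes at mutual distance at least $9r_{k-1}$. Take $\lceil2^{-9}w_yr_{k-1}\rceil$ nodes from the ball of radius $4r_{k-1}$ around each one. Lemma 4 applied to their union gives $S_y$.

For ii), first consider a site with few light points but with $w_y>k^3$. Its dense nodes give $|B(y,r_k/4)|\gtrsim k^3r_k$. Such sites contribute $\lesssim N\sum_{k\ge k_0}n_k/k^3$. By (1), it remains to prove that every branch satisfies
$$
\sum_{k\ge2}r_{k-1}\,\#\{x\in\Sigma\text{ light at level }k\}\lesssim|\Sigma|\ln(k_\Sigma+3). \tag{2}
$$

Place a dyadic grid with a uniformly random shift on the numbering of $\Sigma$. For a grid interval $J\subseteq\Sigma$ of length $\rho\ge2$, let $B_J$ be the open ball of radius $\rho/2$ about its midpoint, and put
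$$
\Theta(J)=\min\{|B_J|/\rho,\ (k_\Sigma+1)^3\}\ge\tfrac12 .
$$
Since $\Sigma$ is a geodesic, the balls of the subintervals $J'\subset J$ of one length are disjoint subsets of $B_J$. So the mean of $\Theta(J')$ is at most $\Theta(J)$. Now use
$$
-\ln z\ge1-z+\tfrac16\mathbf 1_{\{z\le1/2\}} .
$$
It shows that the mean of $\ln(\Theta(J)/\Theta(J'))$ is nonnegative and is at least one sixth of the fraction of $J'$ with $\Theta(J')\le\Theta(J)/2$.

Say that a node *drops at level $k$* if this last inequality holds for its intervals of lengths $256r_k$ and $r_{k-1}$. Each dyadic step belongs to at most two of these ranges of lengths, and the logarithms telescope at each node. The total number of drops is thus $\lesssim|\Sigma|\ln(k_\Sigma+3)$.

Let $x$ be light, and let $x'$ be one of the $r_{k-1}$ branch nodes ending at $x$. Suppose $x'$ is farther than $256r_k$ from both ends of $\Sigma$. The ball of its short interval lies in $B(x,2r_{k-1})$. With probability $\frac12$, the node $x'$ lies in the middle half of its long interval, whose ball then contains $B(x,32r_k)$. In that case $x'$ drops. Nodes near the ends contribute at most $\sum_{k\le k_\Sigma+1}\min\{|\Sigma|,514r_k\}\lesssim|\Sigma|$. Taking expectations proves (2). ∎

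### 3.2 Sampling periods

For regular sites $y,y'$ of levels $k\le j$, say that $y'$ is *above* $y$ if $d(y,y')\le(r_j-r_k)/2$. This relation is reflexive and transitive. Define
$$
T_y=1+\sum_{y'\text{ above }y}\alpha_{y'},\qquad 
\Gamma_0=\sum_{y\text{ regular}}n_kr_kT_y^{q-1},
$$
where $k$ always denotes the level of the site in question. Define $\tau_v\ge1$ by letting $\tau_v^{p+1}$ be the largest $T_y$ with $v\in B(y,21r_k)$, or $1$ if there is none. Finally, put
$$
\mathcal C=\sum_v\tau_v^p+\sum_{k\ge1}n_kr_{k-1}\sum_{x\in X_{k-1}}\ \max_{v\in B(x,20r_k)}\frac1{\tau_v}.
$$

**Lemma 6.** With constants independent of $k_0$,
$$
\sum_v\tau_v^p\le N+\Gamma_0\lesssim\Psi,\qquad\quad 
\Psi\lesssim\mathcal C\lesssim\Gamma_0+k_0^{-1/4}\Psi+k_0^2N .
$$

*Proof.* If $y'$ of level $j$ is above $y$, then $T_{y'}\le T_y$ and $B(y,21r_k)\subseteq B(y',21r_j)$. Hence
$$
\tau_v^p\le1+\sum_{y:\,v\in B(y,21r_k)}\alpha_yT_y^{q-1}.
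$$
Summing over $v$ gives the first inequality.

The sites with $v\in S_y$ have distinct levels, and each is above the lower ones. By Lemma 5 and the concavity of $z^q$,
$$
\Gamma_0\lesssim\sum_v\sum_{y:\,v\in S_y}\alpha_yT_y^{q-1}\le\frac1q\sum_v\Big(\sum_{y:\,v\in S_y}\alpha_y\Big)^q\lesssim\Psi .
$$

For $\Psi\lesssim\mathcal C$, use $\kappa(v)^q\le\tau_v^p+\kappa(v)/\tau_v$. Radii below $40$ contribute at most $40N$ to $\sum_v\kappa(v)/\tau_v$. Let $40r_{k-1}\le r<40r_k$ and $r\le D$. Following a geodesic from $v$ shows that $B(v,r/2)$ contains at least $r/(40r_{k-1})$ points $x\in X_{k-1}$. Each satisfies $B(x,r/2)\subseteq B(v,r)$. Therefore
$$
\sum_v\frac1{\tau_v|B(v,r)|}\le\frac{40r_{k-1}}r\sum_{x\in X_{k-1}}\ \max_{v\in B(x,20r_k)}\frac1{\tau_v},
$$
and summing over $r$ gives the claim.

For the last inequality, the levels $k<k_0$ contribute $\lesssim k_0^2N$ to $\mathcal C$. At levels $k\ge k_0$, the points on branches shorter than $r_k$ contribute $\lesssim k_0^{-1/4}\Psi$ in total, by (1). Assign every other $x\in X_{k-1}$ to a site $y\in X_k$ on its branch within distance $r_k$, using each site at most $2r_k/r_{k-1}$ times. A regular site then accounts for at most $2n_kr_kT_y^{q-1}$. Lemma 5 ii) covers the remaining sites. ∎

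## 4. Proof of the Main Result

Section 4.1 proves the upper bound. Section 4.2 reduces the lower bound to an entropy inequality on a finite time interval, which is proved in Sections 4.3–4.5.

### 4.1 A multirate protocol

The common part of the signals may be arbitrarily large. We remove it by sending residues, a simple form of coding with side information (Wyner and Ziv, 1976).

**Lemma 7.** Let $w$ be a convex combination of the signals $s_j^{(\mu)}$. Let $\Delta>0$ with $\gamma\Delta\le1$, let $\delta\ge L\Delta^p$, and let $0<\theta\le1$. Suppose a sender holds numbers $\hat w_n\in\theta\delta\mathbb Z$ with $|\hat w_n-w(n\Delta)|\le2\delta$. After $m+1$ initial packets, a packet of $\lesssim\log(2/\theta)$ bits per sample lets any agent recover $\hat w_n$ and estimate $w(t)$ at all later times with error $\lesssim\delta$.

*Proof.* Apply Taylor's formula to $e^{\gamma t}(s_j-s_i)$. On an interval of length $(m+1)\Delta$, the function $w-s_i^{(\mu)}$ differs by $\lesssim L\Delta^p$ from $e^{-\gamma t}$ times a polynomial of degree at most $m$. Agent $i$ fits such a function to its last $m+1$ values of $\hat w_n-s_i^{(\mu)}(n\Delta)$, and adds back $s_i^{(\mu)}(t)$. This predicts $w$ over the next period with error $\lesssim\delta$. The residue of the next integer $\hat w_n/(\theta\delta)$, modulo a fixed integer of size $\asymp1/\theta$, therefore identifies it. The initial integers are sent in a self-delimiting code. ∎

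We build a tree of virtual links rooted at $o$. From $x\in X_{k-1}\setminus X_k$, walk $3r_{k-1}$ steps toward the nearest point of $X_k\cup\{o\}$. If that point is reached, it is the parent of $x$. Otherwise, the parent is a point of $X_{k-1}\cup\{o\}$ within $2r_{k-1}$ of the end of the walk. Such a *level-$k$ hop* uses at most $5r_{k-1}$ physical links. It either reaches $X_k\cup\{o\}$ or gets $r_{k-1}$ closer to it. Hence each route to $o$ contains at most $2g_k^5$ level-$k$ hops, and all descendants of $x$ lie in $B(x,20r_k)$.

Fix $h>0$ with $\gamma h\max_v\tau_v\le1$. Group the agents into classes $U_j=\{v:2^j\le\tau_v<2^{j+1}\}$. Class $U_j$ is sampled with period $\Delta_j=2^jh$, and we put $\delta_j=L\Delta_j^p$.

At each such instant, every node whose subtree meets $U_j$ computes the mean of $s_v^{(\mu)}$ over the members of $U_j$ in its subtree. It uses its own sample, if it belongs to $U_j$, and the values received from its children. Before a level-$k$ hop, it rounds this mean to a multiple of $\delta_j/(k^2g_k^5)$. The accumulated rounding error is at most $\delta_j\sum_kk^{-2}\le2\delta_j$. So Lemma 7 applies, with $\lesssim n_k$ bits per hop. Summing over hops and classes gives a total rate $\lesssim\mathcal C/h$.

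The root combines its extrapolations of the class means. Its error in $\bar s^{(\mu)}$ is at most
$$
\delta_0:=CLh^p\,\frac1N\sum_v\tau_v^p
$$
for a constant $C\ge1$. Every $h$ seconds it rounds this estimate to a multiple of $\delta_0$ and floods the packet of Lemma 7 along a spanning tree. This adds a rate $\lesssim N/h$.

The schedule is fixed, so the payload bits determine each record. By Lemma 6 with $k_0=2$, the accuracy is $\lesssim Lh^p\Psi/N$ and the bit rate is $\lesssim\Psi/(Nh)$. Choosing $h\asymp(\epsilon N/(L\Psi))^{1/p}$ proves the upper bound.

### 4.2 Reduction to one epoch

We use the standard *cut-and-paste* property (Kushilevitz and Nisan, 1997). Suppose two executions have the same records on $\partial S$. Give the agents in $S$ their signals from the first execution, and the other agents their signals from the second. Then each side repeats its former behavior. Indeed, at the first departure from this behavior, the agent concerned would have seen the same signal and messages as before.

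Fix a smooth $\phi$ supported in $(0,3)$ with $\phi^{(\mu)}=1$ on $[1,2]$, and a power of two $\Lambda\ge4$. Give each agent a *period* $\sigma_v\ge1$, which is a power of two, and let $\bar\sigma=\max_v\sigma_v$. An *epoch* has length $4\bar\sigma h$. For agent $v$ it is divided into *cycles* of length $4\sigma_vh$, each consisting of four equal half-open *windows*. In a cycle starting at $t_0$, let
$$
s_v(t)=\frac{c_\phi L}{\Lambda}\,h^{m+1}\sigma_v^{\mu}\,a\,\phi\Big(\frac{t-t_0}{\sigma_vh}\Big),\qquad |a|\le\Lambda\sigma_v^p, \tag{3}
$$
where the *amplitude* $a$ may change between cycles. If $c_\phi>0$ is a small constant and $\gamma\bar\sigma h\le1$, every concatenation of such epochs satisfies Assumption 1.

Define $u_t(v)$ by $s_v^{(\mu)}(t)=(c_\phi Lh^p/\Lambda)\,u_t(v)$. Then $u_t(v)=a$ in the second window of a cycle and $u_t(v)=0$ in the fourth. From now on, $t$ ranges over multiples of $h$.

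Given a finitely supported distribution of amplitudes, let $\mathcal U$ be the product, over the agents, of their sets of possible signals in one epoch.

**Proposition 8.** There are constants $\Lambda,\eta,c>0$, depending only on $m$, with the following property. For every graph there are periods and a finitely supported distribution of amplitudes with $s_o=0$, both independent of $h$ and of the protocol, for which the following holds. Fix a protocol and the signals before the epoch. Suppose that any two members of $\mathcal U$ giving the same records on the links at $o$ satisfy
$$
|u_t(\mathcal V)-u'_t(\mathcal V)|\le\eta\Psi \tag{4}
$$
throughout the epoch. Then the records $M_\ell$ of the epoch satisfy
$$
\mathcal H:=\sum_\ell H(M_\ell)\ge c\,\bar\sigma\Psi .
$$

*Proof of the lower bound, given Proposition 8.* Consider a protocol with accuracy at most $\epsilon$ at agent $o$. There is a finite sequence of epochs from $\mathcal U$ after which the error at $o$ is at most $2\epsilon$, at all multiples of $h$ and for every continuation. Otherwise, repeated extension would produce one admissible signal whose error exceeds $2\epsilon$ at arbitrarily late times. Choose $h$ by
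$$
4\epsilon N=\eta\Psi\,c_\phi Lh^p/\Lambda .
$$
Then (4) holds in every later epoch. The condition $\gamma\bar\sigma h\le1$ holds if $\gamma=0$ or if $\epsilon$ is small.

Give each possible record $M$ of link $\ell$ the weight $2^{-2\operatorname{len}M-1}$. These weights sum to at most one. Let $W_\ell(t)$ be the total weight of the records whose part before time $t$ is $M_\ell(t)$. Over one epoch, the ratios of the final to the initial value of $W_\ell$ sum to at most one over the possible outcomes on $\ell$. By Gibbs' inequality, the expected increase of $-\sum_\ell\log W_\ell$ is at least $\mathcal H$.

In each epoch, choose signals for which the increase is at least $c\bar\sigma\Psi$. Since $-\log W_\ell(t)\le2\operatorname{len}M_\ell(t)+1$, the bit rate is at least $c\Psi/(8Nh)$. Substituting $h$ gives the lower bound. ∎

We turn to Proposition 8. The constants are chosen in the order $b,\Lambda,k_0,\eta$. For large $k_0$, Lemma 6 gives either $\Psi\lesssim k_0^2N$ or $\Psi\lesssim\Gamma_0$.

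In the first case, take all periods equal to one and independent fair amplitudes in $\{0,1\}$ for $v\ne o$. By cut-and-paste, the inputs giving the same records on all links form a subcube. By (4), its dimension is at most $\eta\Psi$, which is below $N/4$ for small $\eta$. Thus $\mathcal H\ge N-1-N/4\ge N/4$, as required. For the rest of the section assume $\Psi\lesssim\Gamma_0$.

### 4.3 Clusters and test signals

We select regular sites in three steps.

First, discard the sites with $T_y>k^3$. Each ball $B(y,r_k/4)$ contains at least $r_k/4$ nodes, all with $\tau_v^p\ge T_y^q$. So the discarded part of $\Gamma_0$ is
$$
\lesssim\sum_{k\ge k_0}\frac{n_k}{k^3}\sum_v\tau_v^p\lesssim\frac{\Psi}{k_0}.
$$

Second, let $\sigma_y$ be the power of two with $\sigma_y^{p+1}\le T_y<(2\sigma_y)^{p+1}$. Keep the residue class of $\log\sigma_y$ modulo $\log\Lambda$ that contributes most to $\Gamma_0$.

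Third, choose an integer $\rho_y$ uniformly in $[r_k/4,r_k/3]$ for each remaining site. Define its *cluster*, *hull* and *buffer* as
$$
K=B(y,\rho_y),\qquad\hat K=B(y,\rho_y+r_k/g_k),\qquad\hat K\setminus K .
$$
Discard $y$ if $B(y,r_k/2)$ meets the buffer of a site of higher level. At each level $j$ only one site is close enough for this, so the probability is $\lesssim\sum_{j>k_0}1/g_j$.

We index the data of a site by its cluster. For large $k_0$, some choice of radii leaves clusters with
$$
\Gamma:=\sum_K\frac{n_kr_k}{\sigma_K}\gtrsim\frac{\Psi}{\log\Lambda}. \tag{5}
$$
Any two hulls are disjoint, unless one lies inside the other cluster, whose site is then above it. No hull contains $o$. Periods do not decrease inward, and distinct periods differ by a factor of at least $\Lambda$. Also $|K|\asymp w_Kr_k$, and for every node $v$ and period $\sigma$,
$$
\sum_{K\ni v,\ \sigma_K=\sigma}\alpha_K\le(2\sigma)^{p+1}. \tag{6}
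$$

A cluster is a *leader* if no larger cluster containing it has the same period. Its *family* consists of the clusters inside it with that period, including itself. Its *atoms* are the maximal clusters inside it with a larger period. Each leader that is not outermost is an atom of exactly one leader.

**Blocks.** For each cluster $K$, choose an interval $I_K$ of $r_k/16$ heights of its stem, starting at a multiple of $r_{k-1}g_k^3$. A node of $K$ lying in the hull of a maximal proper subcluster has as its *rank* the height of that subcluster's site. Every other node of $K$ has rank $f(v)$. Rank and height differ by less than $r_{k-1}$.

A *block* $Q$ consists of the nodes of $K$ whose rank lies in an interval
$$
[ib^j,(i+1)b^j)\subseteq I_K,\qquad r_{k-1}g_k\le b^j\le r_{k-1}g_k^3 .
$$
Its *thickness* is $\nu_Q=b^j$. The thinnest blocks are *cells*, and the thickest are *top blocks*. Each block that is not a cell has $b$ children. Every block contains a stem node, and some node of $K$ has rank below $I_K$.

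A height $\theta\in I_K$ is *good* if its stem node is dense and $\theta$ is at least $5r_{k-1}$ from the ends of its cell's interval. The ball of radius $4r_{k-1}$ about that node then lies in the cell. Each node lies in at most $9r_{k-1}$ such balls. Hence, for a union of cells $Z$,
$$
|Z|\gtrsim w_K\cdot\#\{\text{good heights in }Z\}. \tag{7}
$$
The fraction of heights that are not good is at most $80\cdot2^{-20}+12/g_k$.

**Signals.** In each cycle, give an independent fair sign $\xi_Q$ to each block with $r_{k-1}g_k^2\le\nu_Q<r_{k-1}g_k^3$. There are $n_k$ such thicknesses. Let $Q^-$ and $Q^+$ be the parts of $Q$ with ranks in the lowest and highest $1/128$ of its interval. Call $Q$ *active* if at least half of the heights in each part are good. Define
$$
Y^K=\sum_{Q\text{ active}}\xi_QA_K\nu_Q\Big(\frac{\mathbf 1_{Q^-}}{|Q^-|}-\frac{\mathbf 1_{Q^+}}{|Q^+|}\Big),\qquad A_K^2=\sigma_K^{p-1}w_K\ge1 .
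$$
This function sums to zero and is constant on the hull of each proper subcluster. By (7),
$$
\mathbb E\|Y^K\|_2^2\lesssim\sigma_K^{p-1}n_kr_k\lesssim\sigma_K^{p-1}\alpha_K|K| .
$$

For a leader $K$, let $Y$ be the sum of these functions over its family. Then (6) gives $\mathbb E\|Y\|_2^2\lesssim\sigma_K^{2p}|K|$. Let $\tilde Y$ equal $Y$, except that it is zero on the atoms and wherever $|Y|>\Lambda\sigma_K^p$. The agents of $K$ outside its atoms use period $\sigma_K$ and amplitudes $\tilde Y$ in (3). Agents in no cluster have zero signal and period one.

By Lemma 6, $\sum_{K\text{ leader}}\sigma_K^p|K|\le2\sum_v\tau_v^p\lesssim\Psi$. Replacing each $|K|$ by the total size of the atoms of $K$ reduces this sum by a factor of at least $\Lambda$. We apply Cauchy–Schwarz on the atoms, and $|Y|\le Y^2/(\Lambda\sigma_K^p)$ at the other truncated nodes. This yields
$$
\sum_{K\text{ leader}}\mathbb E\|Y-\tilde Y\|_1\lesssim\Lambda^{-1/2}\Psi. \tag{8}
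$$
Finally, the first selection step ensures that every member of $\mathcal U$ satisfies $|u_t(v)|\lesssim\Lambda k^3$ on the hull of a level-$k$ cluster.

### 4.4 What the records leave uncertain

Define the *loss* of a set $S$ by
$$
\lambda_t(S)=u_t(S)-\min u'_t(S),
$$
where the minimum is over members of $\mathcal U$ with the same records on $\partial S$ as the actual execution. Thus $u_t(S)-\lambda_t(S)$ is a function of those records. This adapts the interval labels of Ajtai et al. (2022) and Wang (2024).

By cut-and-paste, minimizers for disjoint sets can be substituted simultaneously. So $\lambda_t$ is nonnegative and superadditive, and hence monotone. By (4), $\lambda_t(\mathcal V\setminus\{o\})\le\eta\Psi$.

The buffer of a cluster contains $r_k/g_k$ disjoint spherical cuts. Choose a ball $K^+$, with $K\subseteq K^+\subseteq\hat K$, whose boundary has the least value of $\sum_{\ell}H(M_\ell)$ among them. The signal distribution does not depend on this choice, and
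$$
\sum_{K\text{ of level }k}\ \sum_{\ell\in\partial K^+}H(M_\ell)\le\frac{g_k}{r_k}\,\mathcal H. \tag{9}
$$
For each endpoint $\vartheta$ of a cell interval, let $\Pi_\vartheta$ be the set of nodes of $K$ with rank below $\vartheta$. Let $\Pi_\vartheta^+$ also include the nodes of $K^+\setminus K$ with height below $\vartheta$.

We now distribute the loss over the nodes, working from inner to outer clusters. To define a function $\pi^K\ge0$ on $K$, start with the sum of the functions of its maximal proper subclusters. Add a constant on the nodes with rank below $I_K$, and then a constant on each successive cell, so that
$$
\pi^K(\Pi_\vartheta)=\lambda_t(\Pi_\vartheta^+)\quad\text{for all }\vartheta .
$$
By induction and superadditivity, these constants are nonnegative and $\pi^K(K)\le\lambda_t(\hat K)$.

Let $\pi_t$ be the sum of $\pi^K$ over the outermost clusters, and put $z_t=u_t-\pi_t$. Then $z_t\le u_t$ and $\pi_t(\mathcal V)\le\eta\Psi$. On each cluster $K$, the difference $\pi_t-\pi^K$ is a constant $c_{K,t}$. Therefore
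$$
u_t(\Pi_\vartheta)-\lambda_t(\Pi_\vartheta^+)=z_t(\Pi_\vartheta)+c_{K,t}|\Pi_\vartheta|. \tag{10}
$$

The next construction keeps the losses of different periods separate. For a leader $K$ and one of its windows $J$, let $t_J\in J$ maximize $z_t(K)$, and call the maximum $\zeta(K,J)$. Let $\psi$ be the value of $\phi^{(\mu)}$ at the corresponding phase of the cycle. Define on $K$
$$
e^J(v)=\begin{cases}\psi Y(v)-z_{t_J}(v),&v\text{ in no atom},\\[3pt]
\psi Y(v)+\dfrac{\zeta(K',J')-z_{t_J}(K')}{|K'|},&v\text{ in the atom }K',\end{cases}
$$
where $J'\supseteq J$ is the window of $K'$.

For each cycle, let $t^+$ and $t^-$ be the selected times in its second and fourth windows. Let $e$ be $e^J$ for the second window minus $e^J$ for the fourth. Since $\Lambda\ge4$, the terms $\zeta(K',J')$ cancel in $e$. Let $\mathcal D$ be the sum over leaders of $\mathbb E\|e\|_1$, averaged over their cycles.

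**Lemma 9.** $\mathcal D\lesssim(\eta+\Lambda^{-1/2})\Psi$.

*Proof.* We have $e^J\ge\psi(Y-\tilde Y)$ at every node, and $Y(K)=0$. Hence
$$
\|e^J\|_1\le\sum_{K'\text{ atom}}\zeta(K',J')-\zeta(K,J)+2|\psi|\,\|Y-\tilde Y\|_1 .
$$
Fix $t$, and sum over all leaders using their windows containing $t$. The $\zeta$ terms telescope to
$$
-\sum_{K\text{ outermost}}\zeta(K,J)\le-z_t(\mathcal V)\le\eta\Psi+|u_t(\mathcal V)| .
$$
Each $Y$ sums to zero, so $|u_t(\mathcal V)|\lesssim\sum\|Y-\tilde Y\|_1$. Average over $t$, take expectations, and apply (8). ∎

By (5), we can make $\mathcal D/\Gamma$ as small as desired, by taking $\Lambda$ large and then $\eta$ small.

### 4.5 Recovering the signs from a cut

Let $M^\theta$ collect the records on all links between heights $\theta-1$ and $\theta$. Then $\sum_\theta H(M^\theta)\le\mathcal H$. A *probe* consists of a sign $\xi_Q$, in one cycle, and a height $\theta$ in the interval of $Q$. There are $\bar\sigma\Gamma/16$ probes. We show that most probes can be decoded from $M^\theta$, the signs of thicker blocks, and a small amount of side information.

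Fix a cluster $K$ and a cycle, with $t^\pm$ and $e$ taken from its leader. Write $[\chi]=\chi_{t^+}-\chi_{t^-}$. Within the family, the functions of larger clusters are constant on $K$, and those of smaller clusters sum to zero on each $\Pi_\vartheta$. Thus (10) gives
$$
[u(\Pi_\vartheta)-\lambda(\Pi_\vartheta^+)]=Y^K(\Pi_\vartheta)-G(\vartheta),\qquad G(\vartheta)=e(\Pi_\vartheta)+c'|\Pi_\vartheta|, \tag{11}
$$
where $c'$ does not depend on $\vartheta$.

For a block $P$ that is not a cell, put
$$
\beta_P=\sum_{Q\text{ child of }P}\Big|e(Q)-\frac{|Q|}{|P|}e(P)\Big|.
$$
Let $G_P$ interpolate $G$ between the two ends of $P$, affinely in $|\Pi_\vartheta|$. On each child $Q$ we have $|G_Q-G_P|\le\beta_P$.

Call $P$ *heavy* if $\sum_{v\in P}|e(v)|>\sigma_K^p|P|$. Call it *alive* if no block of $K$ containing it, including itself, is heavy. Apply Lemma 11 of the Appendix to each family, and then Cauchy–Schwarz. Since $\sum_P\sigma_K^p|P|/(\sigma_KA_K)^2\le2n_kr_k/\sigma_K$, we obtain
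$$
\mathcal B:=\sum_K\frac1{\sigma_KA_K}\,\overline{\mathbb E}\sum_{P\text{ alive}}\beta_P\lesssim\sqrt{\Gamma\mathcal D}, \tag{12}
$$
where $\overline{\mathbb E}$ includes the average over cycles.

**Side information.** In each cycle, and for each block $P$ with $\nu_P>r_{k-1}g_k^2$, reveal whether $P$ is alive. If it is, reveal the two end values of $G$, rounded to multiples of $A_K\nu_P/(8b)$. At the top thickness, also reveal $t^\pm$ and, once per epoch, the records on $\partial K^+$. Let $Z_j$ collect everything revealed at thickness $b^j$.

By (11), $|G|\lesssim\Lambda k^6r_k$. So, for large $k_0$, the rounded values of a top block and the times $t^\pm$ take $O(n_k\log b)$ bits. For any other alive block, encode the rounded values relative to the rounded interpolant of its parent $P'$. The integer offsets have size $O(b+b^2\beta_{P'}/(A_K\nu_{P'}))$. A prefix code therefore uses $O(\log b+\beta_{P'}/(A_K\nu_{P'}))$ bits. The constants in these $O(\cdot)$ bounds are absolute. Together with (9), this gives
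$$
\sum_jb^jH\big(Z_j\mid(Z_i)_{i>j}\big)\le C_0\,\bar\sigma(\Gamma\log b+\mathcal B)+\mathcal H\sum_{k\ge k_0}\frac1{g_k}, \tag{13}
$$
where $C_0$ does not depend on $b$. We fix $b$ so that $C_0\log b/(b-1)\le1/128$.

**Decoding.** Put $S_\theta=\{v\in K^+:f(v)<\theta\}$. Its boundary records are contained in $M^\theta$ and the records on $\partial K^+$. The signals in the buffer depend only on signs of higher levels. The decoder can therefore compute
$$
F(\theta)=[u(S_\theta\cap K)-\lambda(S_\theta)].
$$

Let $[\vartheta,\vartheta')$ be the cell interval containing $\theta$. If $\theta$ is good, then $\Pi_\vartheta^+\subseteq S_\theta\subseteq\Pi_{\vartheta'}^+$. So $F(\theta)$ differs from the left side of (11) by at most
$$
\sum_{t\in\{t^+,t^-\}}\Big(\sum_{v\in\text{cell}}|u_t(v)|+\lambda_t(\Pi_{\vartheta'}^+)-\lambda_t(\Pi_\vartheta^+)\Big). \tag{14}
$$
The sum of (14) over all cells is $\lesssim\Lambda k^6r_k$.

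Let $P$ be the parent of $Q$. If $P$ is alive, the decoder adds to $F(\theta)$ the rounded interpolant of $G_P$ at $\vartheta$. It subtracts the contribution of thicker blocks to $Y^K(\Pi_\vartheta)$, and outputs the sign of the result. Otherwise it guesses arbitrarily.

If $Q$ is active and $\theta$ lies between $Q^-$ and $Q^+$, then $Q$ contributes exactly $\xi_QA_K\nu_Q$ to $Y^K(\Pi_\vartheta)$. Thinner blocks contribute at most $A_K\nu_Q/(b-1)$, and rounding contributes at most $A_K\nu_Q/16$. The output is therefore correct except in the following cases.

1. *The height $\theta$ is not good, $Q$ is inactive, or $\theta$ lies in $Q^\pm$.* An inactive block has at least $\nu_Q/256$ heights that are not good. For large $k_0$, this case covers less than $5\%$ of the probes.

2. *The quantity (14) exceeds $A_K\nu_Q/4$.* Since $A_K\nu_Q$ is at least $g_k$ times the cell thickness, this case covers a fraction $\lesssim\Lambda k^6/g_k$ of the probes of $K$. That is below $1\%$ for large $k_0$.

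3. *The height $\theta$ is good and lies in a heavy block of $K$.* By (7), there are $\lesssim\alpha_K|Z\cap K|$ such probes per cycle, where $Z$ is the union of the heavy blocks of the family. We have $|Z|\le\|e\|_1/\sigma_K^p$. By (6), the expected total is $\lesssim\bar\sigma\mathcal D$.

4. *The sum of $\beta_{P'}$ over the alive blocks $P'\subseteq P$ containing $\theta$ exceeds $A_K\nu_Q/4$.* Outside case 3, this sum bounds $|G(\vartheta)-G_P(\vartheta)|$. By Markov's inequality, the expected total is at most $8b\bar\sigma\mathcal B$, because $\sum_{b^j\ge\nu_{P'}/b}\nu_{P'}/b^j\le2b$.

By Lemma 9 and (12), we can choose $\Lambda$, then $k_0$, then $\eta$, so that $\mathcal B\le\Gamma$ and the mean error probability is at most $1/10$. Lemma 12 of the Appendix and (13) now give
$$
\mathcal H\ge\frac{\bar\sigma\Gamma}{32}-\frac{\bar\sigma\Gamma}{64}-\mathcal H .
$$
Hence $\mathcal H\ge\bar\sigma\Gamma/128$. In view of (5), this proves Proposition 8 and completes the proof of Theorem 3. ∎

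## 5. Event-Triggered Protocols

Theorem 3 shows that event triggering can improve the worst-case bit rate of a suitable fixed schedule by at most a constant factor. We now count events instead, allowing arbitrary payloads and exact event times at no charge. Let $E^*(\epsilon)$ be defined like $R^*(\epsilon)$, with the number of events in place of $\operatorname{len}$.

**Proposition 10.** For every connected undirected graph with $N\ge2$, under Assumption 1, $E^*(\epsilon)\asymp(L/\epsilon)^{1/p}$. As in Theorem 3, $\epsilon$ must be sufficiently small if $\gamma>0$.

*Proof.* For the upper bound, gather and broadcast the average of the $s_i^{(\mu)}$ along a spanning tree every $h$ seconds. Extrapolation as in Lemma 7 gives error $\lesssim Lh^p$.

For the lower bound, use unit periods and amplitudes in $\{0,1\}$ in Section 4.2. Choose $h\asymp(\epsilon/L)^{1/p}$ so that (4) eventually holds with $N/8$ in place of $\eta\Psi$. In such an epoch, compare the execution with all amplitudes zero to the one with amplitude one at every $v\ne o$. Suppose both have fewer than $N/16$ events. Then at least $N/4$ agents other than $o$ take part in no event in either execution. Cut-and-paste on this set contradicts (4). So in each epoch we can force at least $N/16$ events. ∎

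Thus no protocol with a finite worst-case event rate is asymptotically exact for all signals in Assumption 1. The graph affects the number of bits that the events must carry, while the optimal number of events per agent does not depend on it, up to constants.

## 6. Discussion

It is useful to compare these limits with the trigger of Aldana-López et al. (2026). For the admissible signals $s_i(t)=at$ and zero initial states, their rule fires on each link $|a|/\delta$ times per second. Its worst-case event rate under Assumption 1 is therefore infinite. At a fixed slope, their $\sqrt\delta$ guarantee scales as the inverse square root of the event rate. Proposition 10 shows that the optimal derivative error for $m=1$ scales as the inverse of that rate. The square-root limit for noisy differentiation (Seeber and Haimovich, 2023) concerns a given noise level, and so does not fix the trade-off with communication.

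The lower bound cannot be obtained from one cut at a time. Across any single cut, a bounded number of bits per sample describes the average on one side well enough. The extra cost arises because the same links must carry information about many spatial scales, as in (13) and Lemma 12. Accumulating information over scales is also the theme of the streaming bounds of Braverman et al. (2020). Here the scales have different time constants as well, and Lemma 9 shows that their errors add.

As for limitations, Theorem 3 concerns deterministic worst-case guarantees on a fixed, known, undirected graph without delays or measurement noise. Its constants are not optimized, so it should be read as a scaling law. The protocol of Section 4.1 needs synchronized clocks and precomputed routes, and it does not recover from corrupted memory. We do not know whether an anonymous sliding-mode protocol can attain the same dependence on the graph.

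## 7. Examples

The following orders follow directly from the ball sizes.

| Network | Order of $\kappa_q(\mathcal G)$ |
|---|---|
| Path or ring | $\log N$ |
| Torus $\mathbb Z_n\times\mathbb Z_w$, with $3\le w\le n$ | $1+(\log n)/w$ |
| Square or cubic grid, star, complete graph | $1$ |
| Clique with an attached path of $n$ nodes, $2\le n\le N/2$ | $\big(1+\frac nN(\log n)^q\big)^{1/q}$ |

Take $m=1$ and $\gamma=0$. With $R$ bits per second per agent, the best derivative accuracy is of order $L\log N/R$ on a ring and $L/R$ on a square grid. A family of tori admits size-independent accuracy at a bounded rate exactly when $w$ is at least of order $\log n$.

The last row shows that the order of the power mean matters. The clique nodes have $\kappa\asymp1$, and most path nodes have $\kappa\asymp\log n$. For $n\asymp N/\sqrt{\log N}$, we obtain $\kappa_{1/2}\asymp1$ and $\kappa_{2/3}\asymp(\log N)^{1/4}$, while the arithmetic mean of $\kappa$ is of order $\sqrt{\log N}$. On these networks, the derivative of the average can be tracked with size-independent accuracy at a bounded rate, but the average itself cannot.

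## 8. Conclusions

We determined the optimal trade-off between accuracy and bit rate for deterministic distributed differentiation on every fixed, connected, undirected graph without delays, up to constants depending only on the order. The signal class fixes the exponent of the accuracy. The network enters through a power mean of an explicit local quantity, and a multirate periodic protocol attains the bound. The result provides a benchmark for event-triggered and quantized distributed differentiators, and identifies the families of networks on which a bounded rate per agent is enough.

## Appendix A. Auxiliary Results

**Lemma 11.** Let $e$ be a real function on a finite set, and let $a>0$. Consider a family of nonempty subsets, any two of which are nested or disjoint. Suppose each member $P$ is partitioned into children, and every member properly contained in $P$ lies in one child. With $\beta_P$ as in Section 4.5,
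$$
\sum_{P:\ \sum_{v\in P}|e(v)|\le a|P|}\frac{\beta_P^2}{a|P|}\le72\,\|e\|_1 .
$$

*Proof.* Let $\Phi(z)=\sqrt{a^2+z^2}-a$, which is convex and satisfies $0\le\Phi(z)\le|z|$. Write $\bar e_P=e(P)/|P|$, and put
$$
\Delta_P=\sum_{Q\text{ child of }P}|Q|\Phi(\bar e_Q)-|P|\Phi(\bar e_P)\ge0 .
$$
Telescoping and Jensen's inequality give $\sum_P\Delta_P\le\sum_v\Phi(e(v))\le\|e\|_1$.

On $[-2a,2a]$ we have $\Phi''\ge1/(12a)$. Hence, for $|z|\le a$ and all $x$,
$$
\Phi(z+x)-\Phi(z)-\Phi'(z)x\ge\frac{x^2}{24(a+|x|)} .
$$
For the sets in the statement, $|\bar e_P|\le a$ and $\beta_P\le2a|P|$. Cauchy–Schwarz then gives
$$
\Delta_P\ge\frac{\beta_P^2}{24(a|P|+\beta_P)}\ge\frac{\beta_P^2}{72a|P|}.\qquad∎
$$

**Lemma 12.** Consider finitely many independent fair signs, divided into families $\Xi_j$, $j\ge0$. Each sign in $\Xi_j$ is attached to an integer interval $[ib^j,(i+1)b^j)$. Let $\mathcal N$ be the number of pairs consisting of a sign and an integer $\theta$ in its interval. Let $Z_j$ and $M^\theta$ be finitely many finitely valued random variables, and put $\mathcal F_j=(\Xi_i,Z_i)_{i>j}$. Suppose that, for each pair with its sign in $\Xi_j$, the sign is guessed from $(M^\theta,\mathcal F_j)$. If the mean error probability over all pairs is at most $1/10$, then
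$$
\sum_\theta H(M^\theta)\ge\frac{\mathcal N}2-\frac1{b-1}\sum_jb^jH\big(Z_j\mid(Z_i)_{i>j}\big).
$$

*Proof.* Let $\Xi_{j,\theta}$ be the signs in $\Xi_j$ whose interval contains $\theta$. The chain rule gives
$$
H(M^\theta)\ge\sum_jI(M^\theta;\Xi_{j,\theta}\mid\mathcal F_j)
=\sum_j\Big(|\Xi_{j,\theta}|-I(\Xi_{j,\theta};\mathcal F_j)-H(\Xi_{j,\theta}\mid M^\theta,\mathcal F_j)\Big).
$$
Sum over $\theta$. The first terms sum to $\mathcal N$. By subadditivity, Fano's inequality and concavity, the last terms sum to at most $\mathcal N/2$.

For fixed $j$, the distinct groups $\Xi_{j,\theta}$ are independent, and each occurs for $b^j$ values of $\theta$. Also, $\Xi_j$ is independent of $(\Xi_i)_{i>j}$. Therefore
$$
\sum_\theta I(\Xi_{j,\theta};\mathcal F_j)\le b^jI(\Xi_j;\mathcal F_j)\le b^jH\big((Z_i)_{i>j}\big).
$$
Expand the last entropy by the chain rule and sum the geometric series in $j$. ∎
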